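# Shallow and Deep Classifiers Compared by Counting Critical Points: A Short Proof of the Bianchini–Scarselli Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini and Scarselli showed that, for arctangent and nonlinear polynomial activations, the Betti numbers of a decision region grow at most polynomially with the size of a shallow network, but can grow exponentially with the size of a deep one. Their upper bounds depend on Zell's theorem on semi-Pfaffian sets and on Milnor's theorem on semialgebraic sets. We replace both by one short lemma, which counts the critical points of the network function after a polynomial penalty is applied. The separation then needs no Pfaffian theory. For $h$ arctangent units and $n$ inputs, the bound also improves from $O((n+h)^{n+2})$ to the optimal order $h^n$. The deep networks are given by an explicit formula, valid for every continuous nonaffine activation. The other theorems of Bianchini and Scarselli are reproved as well.**

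***Index Terms*— Betti numbers, Bézout's inequality, deep neural networks, Morse inequalities, topological complexity.**

## I. Introduction

A classifier with output $f:\mathbb R^n\to\mathbb R$ accepts the region $S=\{f\ge 0\}$. The sum $B(S)$ of the Betti numbers of this region counts its components and its holes of every dimension. Bianchini and Scarselli [1] proposed it as a way to compare architectures with the same number $h$ of hidden units. Their main result has two parts.

*Proposition 1:* Fix $n$, and let the activation be the arctangent or a given polynomial. Networks with one hidden layer satisfy $B(S)\in O(h^n)$.

*Proposition 2:* Let the activation be a strictly increasing sigmoid or a polynomial of degree at least two. For every $n$ and every even $h\geq2$, some deep network satisfies $B(S)\ge 2^{h/2-1}+1$.

In [1], the upper bound for the arctangent comes from computing a Pfaffian format and invoking Zell's theorem [2], which rests on Khovanskiĭ's theory [3]. That route yields the exponent $n+2$. Polynomial activations are treated by a separate theorem of Milnor [4]. Proposition 2 comes from solving an interpolation problem twice, with a determinant controlled first by limits and then by Taylor expansions.

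Our proof is more direct. We approximate $S$ by sets $\{\rho-\lambda f\le0\}$, where $\rho$ is a polynomial and $\lambda$ is large. For a shallow arctangent network, $\rho$ is quadratic and the gradient of $\rho-\lambda f$ is rational, so Bézout's inequality counts the critical points. The transcendental equation $f=0$ never enters the count. For deep networks, a second difference of the activation solves the interpolation problem at once. Table I lists the resulting bounds.

TABLE I. Bounds on $B(S)$ for $n$ inputs and $h$ hidden units

| Hidden layers | Activation | Bound | Theorem |
|---|---|---|---|
| | *Upper bounds* | | |
| 1 | arctan | $\frac12((2h+1)^n+1)$ and $(n+h)^n$ | 1 |
| $l\ge1$ | polynomial of degree $r$ | $\frac12((r^l+1)^n+1)$ | 2 |
| 1, with $n=1$ | arctan | $h$ | 3 |
| $l$ | arctan | $2^{h(2h-1)}(8nl+2n)^{n+2h}$ | 4 |
| $l$ | tanh | $2^{h(h-1)/2}(6nl+2n)^{n+h}$ | 4 |
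| | *Lower bounds* | | |
| $l$, with $h=2l$ | continuous nonaffine, or strictly increasing sigmoid | $2^{l-1}+1$ | 5 |
| 1 | any sigmoid | $(\lfloor h/(2n)\rfloor+1)^n$ | 6 |
| 1 | strictly increasing sigmoid | $\lfloor h/n\rfloor^n$ | 6 |

The two propositions follow from Theorems 1, 2, and 5, whose proofs occupy Appendices A, B, and E. The other theorems are included so that every theorem established in [1] is covered.

Section II fixes the notation and Section III states the results. Section IV relates them to earlier work, and Section V concludes.

## II. Notation

### A. Networks and Activations

A network has $n$ inputs and $h\ge1$ hidden units, arranged in $l$ hidden layers. Each hidden unit applies the activation $\sigma:\mathbb R\to\mathbb R$ to an affine function of the preceding layer. The output $f$ is an affine function of the last hidden layer. The network is *shallow* if $l=1$, so that

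$$f(x)=c_0+\sum_{j=1}^h c_j\,\sigma(a_j(x)),\qquad a_j(x)=b_j+\sum_{i=1}^n w_{ji}x_i. \tag{1}$$

A *sigmoid* is a bounded, nondecreasing, nonconstant function. It need not be continuous.

### B. Betti Numbers and Systems of Equations

Both $\{f\ge0\}$ and $\{f>0\}$ occur in [1]. From now on, $S$ denotes either set, and every theorem holds for both. We write $B(X)=\sum_i b_i(X)$ for the total dimension of the singular homology $H_*(X;\mathbb Q)$, and $B(X,Y)$ for that of a pair. A solution of a square system is *nondegenerate* if the Jacobian is invertible there. Multiplying the equations by positive smooth functions preserves this property.

The following notions are needed only for Theorem 4. Analytic functions $u_1,\dots,u_s$ on $\mathbb R^n$ form a *Pfaffian chain* of degree at most $\alpha$ if

$$\partial_k u_i=P_{ik}(x,u_1,\dots,u_i)$$

for polynomials $P_{ik}$ of degree at most $\alpha$. Following [1, Eqs. (6), (7)], an activation has *format* $(\alpha,\beta,\ell)$, with positive integer entries, if it is a polynomial of degree at most $\beta$ in such a chain $\sigma_1,\dots,\sigma_\ell$ on $\mathbb R$. The chain $((1+t^2)^{-1},\arctan t)$ gives the arctangent the format $(3,1,2)$. The hyperbolic tangent has format $(2,1,1)$.

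## III. Theoretical Results

### A. Upper Bounds

We begin with the two cases of Proposition 1.

*Theorem 1:* Every shallow arctangent network satisfies

$$B(S)\le \tfrac12\big((2h+1)^n+1\big)\qquad\text{and}\qquad B(S)\le (n+h)^n .$$

The first inequality suffices for Proposition 1. The second implies [1, Th. 1] even when $n$ is allowed to grow with $h$.

*Theorem 2:* If $\sigma$ is a polynomial of degree $r\ge1$, every network with $l$ hidden layers satisfies

$$B(S)\le\tfrac12\big((r^l+1)^n+1\big).$$

This is at most $\frac12(2+r^l)(1+r^l)^{n-1}$, the bound of [1, Th. 2 and Cor. 1]. For a single input, Theorem 1 can be lowered by one, as in [1, Th. 3].

*Theorem 3:* A shallow arctangent network with one input satisfies $b_0(S)\le h$.

The lemma behind Theorems 1 and 2 also applies to deep Pfaffian networks.

*Theorem 4:* Let $\sigma$ have format $(\alpha,\beta,\ell)$, and put $s=h\ell$ and $d=l\beta(\alpha+1)+1$. Then

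$$B(S)\le 2^{s(s-1)/2}(2nd)^{n+s}.$$

This gives [1, Th. 4], where the $O$-notation absorbs constants in the base of the power. The assumption $n\le h\ell$ made there is not needed.

### B. Lower Bounds

The next statement implies Proposition 2 and contains both [1, Th. 5] and [1, Th. 6]. It requires no differentiability.

*Theorem 5:* Suppose that $\sigma$ is continuous and nonaffine on some interval, or is a strictly increasing sigmoid. For all $n,l\ge1$, some network with $l$ hidden layers of two units each satisfies

$$b_0(S)\ge2^{l-1}+1.$$

Finally, the exponent $n$ in Theorem 1 cannot be reduced.

*Theorem 6:* For every sigmoid $\sigma$ and all $n\ge1$, $m\ge2$, some shallow network with $2n(m-1)$ hidden units satisfies $b_0(S)\ge m^n$. If $\sigma$ is strictly increasing on some interval, $nm$ units suffice.

Unused units can always be added, and a constant output handles $m=1$. Hence the first assertion implies [1, Th. 7]. The second gives the stronger value $(h/n)^n$ mentioned there under an analyticity assumption.

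## IV. Related Literature and Discussion

The closest work is [1], and we know of no earlier proof of its arctangent bound that avoids Pfaffian theory. Gharesifard [5] treats activations governed by a Riccati equation, again by computing a format and citing a general bound on Betti numbers. Lezeau and Lotz [6] study shallow logistic networks with rational weights. They bound the degree of the Gauss map of the decision boundary by a change of variables, clearing denominators, and counting polynomial roots. Their estimate has order $h^n$, with a constant depending on the weights. Ergen and Grillo [7] prove a topological separation for ReLU networks by polyhedral methods.

Several of our ingredients are borrowed. Bounding topology through critical points and Bézout's inequality goes back to Petrovskiĭ and Oleĭnik [8], Thom [9], and Milnor [4]. That literature includes the use of the defining function itself as a Morse function, and the use of a quadratic term to obtain compactness. Approximation by compact families is developed in general in [10]. The rationality of the gradient of (1) for the arctangent is observed in [1], where it serves to build a Pfaffian chain. Our contribution is Lemma 1, which arranges the classical argument so that this observation is enough by itself.

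For the lower bounds, iterating a folding map and summing over coordinates are both ideas of [1]. Folding also appears in [11] and [12]. Finite differences of an activation are a standard device in approximation theory [13]. Here, one fixed second difference is already an exact fold, so no limit or determinant is required.

We claim no new idea for Theorem 3, whose proof is essentially that of [1]. Lemma 2, used only for Theorem 4, is a form of Khovanskiĭ's bound [3]. We prove it by his argument, including the auxiliary sphere, of which Lotz and Natarajan [14] give a detailed account.

## V. Conclusions

The separation between shallow and deep classifiers follows from a count of critical points and an explicit fold. The count also shows that, for fixed $n$, the largest value of $B(S)$ for shallow arctangent networks is $\Theta(h^n)$. It does not settle the question, raised in [1], of a polynomial bound for shallow networks with the hyperbolic tangent.

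## Appendix

Besides Sard's theorem (almost every value of a smooth map is regular), we use three classical facts.

1) *Morse inequalities* [15, §§3, 5]. Let $g:\mathbb R^n\to\mathbb R$ be smooth and tend to $+\infty$ at infinity. Suppose that it has finitely many critical points, all nondegenerate and none on $\{g=0\}$. Put $M=\{g\le0\}$. Then $B(M)$ is at most the number of critical points in $M$, and $B(\mathbb R^n,M)$ is at most the number outside $M$.

2) *Bézout's inequality* [16, Lemma 11.5.1]. A square polynomial system with degrees at most $d_1,\dots,d_n$ has at most $d_1\cdots d_n$ nondegenerate solutions. For the second bound of Theorem 1 only, we use its two-group form [17]: $n+h$ equations of degree at most $a$ in $x\in\mathbb R^n$ and at most $b$ in $y\in\mathbb R^h$ have at most $\binom{n+h}{n}a^nb^h$ nondegenerate solutions.

3) *Neighborhood retraction.* If $f$ is analytic, then $S$ is a retract of an open set $U\supseteq S$. For $\{f>0\}$, take $U=S$. The set $\{f\ge0\}$ is a subcomplex of a locally finite triangulation of $\mathbb R^n$ [18], and is therefore a neighborhood retract. This fact supplies no numerical bound.

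### A. Proof of Theorem 1

*Lemma 1:* Let $f:\mathbb R^n\to\mathbb R$ be analytic, and let $k\ge2$ be an even integer with $f(x)=o(|x|^k)$ at infinity. Suppose that, for all $\lambda>0$ and $v\in\mathbb R^n$, the system

$$kx_i^{k-1}-\lambda\,\partial_i f(x)=v_i,\qquad 1\le i\le n, \tag{2}$$

has at most $N$ nondegenerate solutions. Then $B(S)\le (N+1)/2$.

*Proof:* By Sard's theorem, fix $v$ that is a regular value of the left side of (2) for every $\lambda=1,2,\dots$. For a constant $c$ to be chosen, put

$$\rho(x)=\sum_i x_i^k-v\cdot x+c,\qquad M_\lambda=\{\rho-\lambda f\le0\}.$$

Each function $\rho-\lambda f$ tends to $+\infty$ and has at most $N$ critical points, all nondegenerate. We exclude the countably many $c$ for which $0$ is a critical value of one of these functions.

*Step 1: $B(M_\lambda)\le(N+1)/2$.* If $M_\lambda$ contains $p$ critical points, then $B(M_\lambda)\le p$. The exact sequence of the pair also gives

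$$B(M_\lambda)\le B(\mathbb R^n)+B(\mathbb R^n,M_\lambda)\le 1+N-p.$$

Add the two inequalities.

*Step 2: If $K\subseteq S\subseteq U$, with $K$ compact and $U$ open, then $K\subseteq M_\lambda\subseteq U$ for some $c$ and $\lambda$.* For $S=\{f>0\}$, choose $c$ so that $\rho>0$ everywhere. Then $M_\lambda\subseteq S$, and $K\subseteq M_\lambda$ for large $\lambda$.

For $S=\{f\ge0\}$, choose $c$ so that $\rho\le0$ on $K$. Then $K\subseteq M_\lambda$ for all $\lambda$. Since $f<0$ outside $U$, the compact sets $M_\lambda\setminus U$ decrease with $\lambda$ and have empty intersection. So one of them is empty.

*Step 3: Transfer to $S$.* Let $U$ retract onto $S$. Any finite-dimensional subspace $V$ of $H_*(S)$ lies in the image of $H_*(K)$ for some compact $K\subseteq S$, because cycles have compact support. By Step 2, the inclusion $K\to S$ factors as

$$K\subseteq M_\lambda\subseteq U\to S.$$

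Hence $\dim V\le B(M_\lambda)\le(N+1)/2$. ■

*Proof of Theorem 1:* The function (1) is bounded, so we take $k=2$. System (2) reads

$$2x_i-v_i-\lambda\sum_{j=1}^h\frac{c_jw_{ji}}{1+a_j(x)^2}=0,\qquad 1\le i\le n. \tag{3}$$

Multiplying by $\prod_j(1+a_j^2)$ gives $n$ polynomial equations of degree at most $2h+1$. Thus Lemma 1 applies with $N=(2h+1)^n$, which proves the first bound.

For the second bound, write $y_j$ in place of $1/(1+a_j^2)$ in (3), and adjoin the equations $y_j(1+a_j^2)=1$. These have an invertible Jacobian in $y$, so nondegeneracy is preserved. All equations have degree at most two in $x$ and one in $y$. We may therefore take

$$N=2^n\binom{n+h}{n}\le\frac{2^n}{n!}(n+h)^n\le2(n+h)^n.$$

Since $B(S)$ is an integer, $B(S)\le(n+h)^n$. ■

### B. Proof of Theorem 2

The output is a polynomial of degree at most $r^l$. Let $k$ be the even number among $r^l+1$ and $r^l+2$. The equations (2) have degree at most $r^l+1$, so Lemma 1 applies with $N=(r^l+1)^n$. ■

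### C. Proof of Theorem 3

Suppose that $S$ has at least $p\ge2$ components. Choose $2p-1$ increasing points, alternately inside and outside $S$. The mean value theorem gives $2p-2$ increasing points at which $f'$ is nonzero and alternates in sign. So $f'$ has at least $2p-3$ zeros. Its numerator is a nonzero polynomial of degree at most $2h-2$, whence $p\le h$. ■

### D. Proof of Theorem 4

*Lemma 2 (Khovanskiĭ):* Let $u=(u_1,\dots,u_s)$ be a Pfaffian chain on $\mathbb R^n$ of degree at most $d\ge1$. Let $F_1,\dots,F_n$ be polynomials of degree at most $d$. Then $F(x,u(x))=0$ has at most $2^{s(s-1)/2}d^n(2nd)^s$ nondegenerate solutions.

*Proof:* Take $p$ such solutions, and choose $R$ larger than $|x|^2+|u(x)|^2$ at each of them. In the variables $(x,y,t)\in\mathbb R^{n+s+1}$, put

$$\Phi=\big(F(x,y),\ |x|^2+|y|^2+t^2-R\big),\qquad G_i=y_i-u_i(x).$$

For $j=s$, the square system

$$\Phi=0,\qquad G_1=\dots=G_j=0 \tag{4}$$

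has at least $2p$ nondegenerate solutions. For $j=s,\dots,1$ in turn, we remove $G_j$ and append one polynomial to $\Phi$, keeping this property.

Let $X_j$ be the manifold $\{G_1=\dots=G_j=0\}$. Subtract from $\Phi$ a small common regular value of $\Phi|_{X_j}$ and $\Phi|_{X_{j-1}}$. The $2p$ solutions persist by the inverse function theorem. Now $\Gamma=X_{j-1}\cap\{\Phi=0\}$ is a compact smooth curve, hence a finite union of circles, and all zeros of $G_j$ on $\Gamma$ are simple.

The Jacobian determinant of (4) is $dG_j(\xi)$, where $\xi$ is the vector of cofactors of the last row. This vector is tangent to $\Gamma$ and nowhere zero on it. So the determinant has opposite signs at consecutive zeros of $G_j$ on each circle.

On $X_j$, the determinant agrees with the polynomial $J(x,y,t)$ obtained by writing $y$ for $u$ in the entries $\partial_kG_i=-P_{ik}(x,u_1,\dots,u_i)$. Choose a sufficiently small regular value $\eta$ of $J|_\Gamma$. Each open arc between consecutive zeros of $G_j$ contains a simple zero of $J-\eta$, and there are as many arcs as zeros. We may thus replace $G_j$ by $J-\eta$.

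The rows $dG_i$ are constant outside the $n$ columns belonging to $x$. Therefore

$$\deg J\le nd+\sum_{\varphi\in\Phi}(\deg\varphi-1).$$

The right side is initially at most $2nd$, and appending $J-\eta$ at most doubles it. After $s$ steps the system is polynomial, and Bézout's inequality gives

$$2p\le 2d^n\prod_{i=0}^{s-1}(2^i\cdot2nd).\qquad ■$$

*Proof of Theorem 4:* For each hidden unit, with argument $a(x)$, list $\sigma_1(a),\dots,\sigma_\ell(a)$, proceeding layer by layer. The list has $s$ members. Each argument $a$, and also $f$, is a polynomial of degree at most $\beta$ in $x$ and the members from earlier layers. Hence $\sigma_i'(a)$ and $\sigma'(a)$ have degree at most $\beta(\alpha+1)$ in $x$ and the list.

By the chain rule, a partial derivative of a member, or of $f$, is a linear combination of products with at most one such factor per layer. For a member, no later member occurs. Thus the list is a Pfaffian chain of degree at most $d$, and each $\partial_if$ has degree at most $d$.

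Apply Lemma 1, with $k=2$, to the bounded function $\arctan f$, which has the same sign as $f$. System (2) becomes

$$(2x_i-v_i)(1+f^2)-\lambda\,\partial_if=0,\qquad 1\le i\le n.$$

Its degrees are at most $d$, since $2\beta+1\le d$. By Lemma 2, we may take $N=2^{s(s-1)/2}(2nd)^{n+s}$. ■

### E. Proof of Theorem 5

Suppose first that $\sigma$ is continuous and nonaffine on an interval $I$. A continuous function that preserves midpoints is affine. So there is an interval $[b-w,b+w]\subseteq I$ for which

$$g(t)=2\,\frac{\sigma(b+wt)+\sigma(b-wt)-2\sigma(b)}{\sigma(b+w)+\sigma(b-w)-2\sigma(b)}-1 \tag{5}$$

has a nonzero denominator. The function $g$ is even and continuous on $[-1,1]$, with $g(0)=-1$ and $g(1)=1$. Let $g_l$ be its $l$th iterate, with $g_0(t)=t$. Then $f(x)=g_l(x_1)$ is computed by the network whose $j$th hidden layer consists of the two units $\sigma(b\pm w\,g_{j-1}(x_1))$.

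We claim that there are points $-1=t_0<\dots<t_m=1$, with $m=2^l$, such that $g_l(t_i)=(-1)^i$. For $l=1$, take $-1,0,1$. Given the points for $l$, the intermediate value theorem supplies, successively, $0=s_0<\dots<s_m=1$ with $g(s_i)=t_i$. Then $g_{l+1}(\pm s_i)=(-1)^i$, so the points $\pm s_i$ serve for $l+1$.

Thus $f=1$ on $2^{l-1}+1$ parallel hyperplanes, separated from one another by hyperplanes on which $f=-1$. This proves the first case, which includes every continuous sigmoid and every nonlinear polynomial.

Now let $\sigma$ be a strictly increasing sigmoid. If it has finitely many jumps, it is continuous and nonaffine on a half-line, and the first case applies. Otherwise, choose $2^{l-1}+1$ jump points, a continuity point between each consecutive pair, and $\eta>0$ smaller than all the chosen jumps. For small $\delta>0$, the two-unit function

$$\sigma(x_1+\delta)-\sigma(x_1-\delta)-\eta$$

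is positive at the chosen jump points and negative at the chosen continuity points. Each remaining layer applies $t\mapsto\sigma(t)-\sigma(0)$, which preserves signs, and leaves its second unit unused. ■

### F. Proof of Theorem 6

Normalize the limits of $\sigma$ to $0$ and $1$. It suffices to find points $t_1<\dots<t_{m-1}$ and shallow one-input networks $\phi_A$ such that, as $A\to\infty$:

1) $\inf_t\phi_A(t)\ge-o(1)$;
2) $\phi_A(t_j)\to c_j>0$ for every $j$;
3) $\phi_A=o(1)$ at some point, possibly depending on $A$, of each of the $m$ open intervals cut out by the $t_j$.

Indeed, for large $A$, the function $f(x)=\frac12\min_jc_j-\sum_i\phi_A(x_i)$ is then negative on all hyperplanes $x_i=t_j$. It is positive somewhere in each of the $m^n$ cells that they determine.

For an arbitrary sigmoid, take $t_j=j$ and

$$\phi_A(t)=\sum_{j=1}^{m-1}\Big[\sigma\big(A(t-j+\tfrac14)\big)-\sigma\big(A(t-j-\tfrac14)\big)\Big].$$

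This network has $2(m-1)$ units and is nonnegative. It tends to $1$ at each $t_j$ and to $0$ at $\frac12,\frac32,\dots,m-\frac12$.

If $\sigma$ is strictly increasing on an interval, choose continuity points with $0<\sigma(t_1)<\dots<\sigma(t_{m-1})$. Define $c_j>0$ by $c_1+\dots+c_j=\sigma(t_j)$, and take the $m$-unit network

$$\phi_A(t)=\sigma(t)-\sum_{j=1}^{m-1}c_j\,\sigma\big(A^2(t-t_j)-A\big).$$

Since $\sum_{t_j<t}c_j\le\sigma(t)$ and $\sum_jc_j\le1$, we have $\phi_A\ge-\sigma(-A)$. Also $\phi_A(t_j)\to c_j$, while the values at $-A$ and at $t_j+2/A$ tend to $0$. ■

### G. Comments on the Scope of the Results

The introduction of [1] abbreviates exponential growth as $\Omega(2^h)$. Its theorems give $2^{l-1}+1$ components with $h=2l$, exactly as here. The literal base two is attained for $\sigma(t)=t^2$, since the fold $2t^2-1$ needs only one unit. It fails, however, for $\sigma(t)=t^3$ and $n=1$. In that case, cutting at the layers of width one writes $f$ as a composition of injective cubing maps and univariate polynomials whose degrees have product at most $3^{h/2}$. A nonconstant $f$ therefore has at most $3^{h/2}$ zeros.

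Likewise, Theorem 5 cannot hold for every nondecreasing sigmoid. Two threshold units in the first layer divide the input space into at most four convex sets on which $f$ is constant, so $b_0(S)\le4$ at every depth. The proof in [1] uses continuity and strict increase. For a sigmoid, Theorem 5 shows that either property is enough.
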